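\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}

\title{Achieving Minimal Bias Amplification in Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm amplifies bias if, on average over its training data, it gives some group the positive label more or less often than the population does. This quantity controls the drift of datasets that are partly labeled by models. However, how small it can be made has not been known, and for a general VC class of groups the best guarantee from $n$ examples is of order $n^{-1/2}$. In this paper, we determine the minimax amplification for every class of groups: up to logarithmic factors and an additive $1/n$, it is the hereditary discrepancy of the class divided by $n$. We also obtain two rates that are exact up to constants: (1) $n^{-1/2-1/(2d)}$ for classes of VC dimension $d\ge2$; and (2) $\sqrt{k}/n$ for $k\le n$ overlapping groups. Neither needs any assumption on the population. The rates are attained by a multi-phase framework that modifies only predicted labels. It can post-process any predictor while adding an arbitrarily small constant to its expected squared error.
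\end{abstract}

\section{Introduction}
Trained models often exaggerate the associations in their data \cite{zhao}, and the exaggeration can accumulate when predictions become future training labels. Taori and Hashimoto \cite{taori} showed that this process is controlled by the \emph{consistent calibration error} of the learner. This is the difference between a statistic of the predicted labels and the same statistic of the true labels, in expectation over the training data. They asked when the error is small, and left its dependence on the sample size to future work. The same quantity underlies the distributional generalization of Nakkiran and Bansal \cite{nakkiran}.

Existing guarantees come from three kinds of methods, each with a limitation. Multiaccuracy methods \cite{hkrr,kim,hu,noarov} control the bias on all groups conditionally on the training data. They handle infinite classes, but a conditional guarantee cannot be better than $n^{-1/2}$, since it includes estimating a Bernoulli mean. Local methods copy the labels of nearby examples, and Nakkiran and Bansal prove their feature calibration conjecture for the nearest neighbor rule. Such rules can have bias of order $n^{-1/d}$ even on boxes in $\R^d$ (Proposition~\ref{p:nn}). Regression methods fit the residuals on a finite list of groups \cite{ajt,angelopoulos}, as is also done for prediction sets \cite{gibbs}. The closest result to ours is of this kind. Angelopoulos \cite[Corollary~6]{angelopoulos} bounds the expected bias on $k$ groups by $k^{3/2}/(\mu(n+1))$ times the mean absolute residual, provided that the empirical second-moment matrix of the group indicators almost surely has least eigenvalue at least $\mu$. That assumption fails for infinite-dimensional classes, and the corrected predictions need not be probabilities. We know of no earlier characterization of the optimal error.

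We start from two observations of Zhang, Wu and Wu \cite{zhang}. The first is that discrimination in prediction differs from discrimination in the data by an \emph{error bias}, formed from false positives minus false negatives. The errors therefore only have to cancel, and need not be rare. The second is that a repair which changes only labels carries over to new individuals, because it preserves the distribution of their attributes. We apply such a repair repeatedly. Each phase measures the error bias on one batch and offsets three quarters of it by modifying the predicted labels of another batch, which contains the individual to be classified. The measurement is unbiased, so its sampling error of order $n^{-1/2}$ vanishes in expectation. Only the part that the second batch cannot absorb remains.

As a result, we show that the minimax amplification of every class is governed by its hereditary discrepancy (Corollary~\ref{c:main}). For VC classes and for finite classes we remove all logarithmic factors. Table~\ref{t:rates} compares these rates with the earlier ones.

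\begin{table}[h]\centering
\caption{Worst-case bias amplification from $n$ examples, for fixed $d\ge2$.}\label{t:rates}
\begin{tabular}{|l|c|c|}\hline
Groups & Earlier upper bounds & This paper\\\hline
VC dimension $d$ & $\tilde O(n^{-1/2})$ & $\Theta(n^{-1/2-1/(2d)})$\\
$k$ groups, $2\le k\le n$ & $\tilde O(n^{-1/2})$, or $O(k^{3/2}/(\mu n))$ & $\Theta(\sqrt k/n)$\\
Axis-parallel boxes in $\R^d$ & $\tilde O(n^{-1/2})$ & $\tilde\Theta(1/n)$\\\hline
\end{tabular}
\end{table}

Several tools are borrowed. Iterated correction of residuals is the template of multiaccuracy boosting \cite{kim}. The program solved in each phase resembles those used for covariate balancing \cite{zubizarreta,athey}. Our analysis uses an $\ell_1$ variant of the offset Rademacher complexity \cite{liang} and the disambiguation method of Alon, Hanneke, Holzman and Moran \cite{alon}. The exponent $1/2+1/(2d)$ is familiar from discrepancy theory \cite{alexander,matousek}, where it is attained by carefully chosen samples. Here the sample is random.

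\section{Problem Formulation}
\subsection{Notations and Preliminaries}
An individual has attributes $X\in\X$ and a label $L\in[0,1]$, drawn from an unknown population $P$. All our lower bounds use binary labels. A predictor is a function $h:\X\to[0,1]$. As a classifier, it outputs the positive label with probability $h(x)$. We are given a class $\G$ of measurable tests $g:\X\to[-1,1]$, not all zero. A \emph{group} is a $\{0,1\}$-valued test. For measurability, we assume that $\G$ has a countable subclass that is dense under pointwise convergence.

For $\x=(x_1,\dots,x_m)$, let $K_\x\subset\R^m$ be the closed convex hull of the vectors $\pm(g(x_i))_{i\le m}$, $g\in\G$. Define the seminorm
\[
\|w\|_\x=\sup_{g\in\G}\Big|\sum_i w_i\,g(x_i)\Big|=\max_{v\in K_\x}\langle w,v\rangle .
\]
The hereditary discrepancy of $\G$ on $n$ points is
\[
H_n=\max_{m\le n}\ \sup_{\x\in\X^m}\ \min_{w\in\{-1,1\}^m}\|w\|_\x .
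\]
We write $|\cdot|_p$ for the $\ell_p$ norm and $\sigma_i$ for independent uniform signs. The letter $C$ denotes an absolute constant and $C_d$ a constant depending on $d$. Both may change from line to line.

\subsection{Model Bias Amplification in Prediction}
\begin{definition}[Error Bias on a Test]
The error bias of $h$ on $g$ is $\varepsilon_g(h)=\E\,[g(X)(h(X)-L)]$.
\end{definition}

For a group and binary labels, this is the mass of false positives in the group minus the mass of false negatives. The risk difference between groups $g$ and $g'$ in prediction exceeds that in the population by $\varepsilon_g(h)/\E g(X)-\varepsilon_{g'}(h)/\E g'(X)$. This is the population form of the identity in \cite{zhang}. A general statistic $\phi(x,l)$ of a binary label, as in \cite{taori}, corresponds to the test $g=\phi(\cdot,1)-\phi(\cdot,0)$.

A learner, possibly randomized, maps a dataset $\D\sim P^n$ to a predictor $h_\D$.

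\begin{definition}[Minimax Amplification]
$\displaystyle b_n(\G)=\inf_{\rm learners}\ \sup_P\ \sup_{g\in\G}\ \big|\E_\D\,\varepsilon_g(h_\D)\big|$.
\end{definition}

Thus $b_n$ is the least consistent calibration error that one learner can guarantee on all tests and all populations. We study it from both sides.

\begin{problem}[Discover Unavoidable Amplification]
Given $\G$ and $n$, find the amplification that every learner must incur.
\end{problem}

\begin{problem}[Remove Avoidable Amplification]
Given $\G$, $\D$ and a predictor $f$, modify $f$ so that its amplification is close to $b_n(\G)$ and its accuracy is nearly preserved.
\end{problem}

\section{Discover Unavoidable Amplification}
\subsection{Measures of Cancellation}
A learner must err on individuals unlike those it has seen. The following quantities measure how well such errors can cancel.

\begin{definition}
For $s,m\ge1$ and $0<c\le1$, let
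\[
\gamma_s=\sup_{\x\in\X^s}\min_{|w|_1=1}\|w\|_\x,
\qquad
\Gamma_m=\sum_{s=1}^m\gamma_s\ln^2\frac{em}{s},
\]
\[
\Lambda_c(m)=\max_{s\le m}\ \sup_{\x\in\X^s}\ \E\max_{v\in K_\x}\sum_i\big(\sigma_iv_i-c|v_i|\big),
\qquad \Lambda_c(0)=0 .
\]
\end{definition}

The sequence $\gamma_s$ is non-increasing, $\gamma_1=\sup_{g,x}|g(x)|$, and $s\gamma_s\le H_s$. Also $\Lambda_c(1)=(1-c)\gamma_1$. For all $\x\in\X^m$ and $\rho\in[0,1]^m$ we have
\begin{equation}\label{e:weights}
\E\max_{v\in K_\x}\sum_i\rho_i\big(\sigma_iv_i-c|v_i|\big)\le\Lambda_c(m),
\end{equation}
since the left side is convex in $\rho$ and so is largest at a vertex of the cube.

\begin{proposition}\label{p:lower}
For $2\le s\le n$, we have $b_n(\G)\ge s\gamma_s/(16n)$.
\end{proposition}

\begin{proof}
Take $\x\in\X^s$ with $\gamma:=\min_{|w|_1=1}\|w\|_\x>0$, so that its points are distinct. Give mass $p_j=1/(2n)$ to $x_j$ for $j<s$, and the remaining mass $p_s$ to $x_s$. Each $l\in\{0,1\}^s$ defines a population in which $x_j$ has label $l_j$. Fix a learner and put $w_j(l)=p_j\E[h_\D(x_j)-l_j]$. Its amplification on this population is $\|w(l)\|_\x\ge\gamma|w(l)|_1$.

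As $h_\D$ takes values in $[0,1]$, we have $|w_j(l)|=p_j\E|h_\D(x_j)-l_j|$. Now draw $l$ uniformly. For $j<s$, the point $x_j$ is absent from $\D$ with probability at least $1/2$. In that event $h_\D(x_j)$ is independent of $l_j$, and $|h_\D(x_j)-l_j|$ has mean $1/2$. Hence the average of $|w(l)|_1$ is at least $(s-1)/(8n)\ge s/(16n)$.
\end{proof}

\subsection{Bounding the Measures by Discrepancy}
The learner of Section~4 will be analyzed through $\Lambda_c$. To compare $\Lambda_c$ with the $\gamma_s$, we use the disambiguation bound of \cite{alon}. We repeat their argument because we need the ratio $m/d$ inside the logarithms. A class $\mathcal H\subseteq\{0,1,*\}^m$ \emph{shatters} $J$ if every binary pattern on $J$ is the restriction of a member.

\begin{proposition}[\cite{alon}]\label{p:dis}
Suppose that $\mathcal H\ne\emptyset$ shatters no set of size larger than $d\le m$. Then there is $\mathcal F\subseteq\{0,1\}^m$ such that each member of $\mathcal H$ agrees with a member of $\mathcal F$ outside its $*$ entries, and $\ln|\mathcal F|\le2\sum_{s=1}^d\ln^2(em/s)$.
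\end{proposition}

\begin{proof}
Let $N(\mathcal H')$ count the sets shattered by $\mathcal H'$, and let $\mathcal H'_{j,b}$ be the subclass with $j$th entry $b\in\{0,1\}$. Then $N(\mathcal H')\ge N(\mathcal H'_{j,0})+N(\mathcal H'_{j,1})$. Indeed, neither subclass shatters a set containing $j$, and if both shatter $J$ then $\mathcal H'$ shatters $J\cup\{j\}$.

To complete $y\in\mathcal H$, start with $\mathcal H'=\mathcal H$ and scan $j=1,\dots,m$. Guess the bit $b$ that maximizes $N(\mathcal H'_{j,b})$, preferring $0$ in a tie. If $y_j=1-b$, write $y_j$ and replace $\mathcal H'$ by $\mathcal H'_{j,y_j}$. Otherwise write $b$. Each replacement at least halves $N(\mathcal H')$, which stays positive because $y\in\mathcal H'$. The positions of the replacements determine the output.

If $d=0$, there are no replacements. Otherwise $N(\mathcal H)\le(em/d)^d$, so there are at most $u=\min\{m,d\log_2(em/d)\}$ of them, and at most $(em/u)^u$ possible outputs. Since $u\ge d$, we get $\ln|\mathcal F|\le2d\ln^2(em/d)$, which is at most the stated sum.
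\end{proof}

\begin{proposition}\label{p:offset}
For $0<c\le1$, we have $\Lambda_c(m)\le16c^{-2}\,\Gamma_m$.
\end{proposition}

\begin{proof}
As $\Gamma_m$ increases with $m$, it suffices to treat $\x\in\X^m$. For $t>0$, map each $v\in K_\x$ to the pattern whose $i$th entry is $1$ if $v_i>(1+c/2)t$, is $0$ if $v_i\le t$, and is $*$ otherwise.

Suppose these patterns shatter a set $J$ of size $s$, and let $w$ be supported on $J$. Choose $v$ whose pattern on $J$ is the indicator of $\{w_i>0\}$, and $v'$ with the opposite pattern. Then $(v-v')/2\in K_\x$ and $\langle w,(v-v')/2\rangle\ge(ct/4)|w|_1$. Hence $\gamma_s\ge ct/4$. Proposition~\ref{p:dis} therefore gives a family $\mathcal F_t$ of index sets with
\[
\ln|\mathcal F_t|\le2\sum_{s\le m}\mathbf 1[\gamma_s\ge ct/4]\,\ln^2(em/s),
\]
such that every $v\in K_\x$ has some $T\in\mathcal F_t$ with $\{i:v_i>(1+c/2)t\}\subseteq T\subseteq\{i:v_i>t\}$. By convexity each pattern occurs for an interval of $t$, so $\mathcal F_t$ can be taken piecewise constant in $t$. We have
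\[
\sum_{i:v_i>t}(\sigma_i-c/2)\le\max_{T\in\mathcal F_t}\sum_{i\in T}(\sigma_i-c/2)+\#\{i:t<v_i\le(1+c/2)t\}.
\]
Integrate over $t>0$. The left side gives $\sum_i(\sigma_i-c/2)v_i^+$, and the last term gives at most $(c/2)\sum_iv_i^+$. Thus
\[
\max_{v\in K_\x}\sum_i(\sigma_i-c)v_i^+\le\int_0^\infty\max_{T\in\mathcal F_t}\sum_{i\in T}(\sigma_i-c/2)\,dt .
\]
Since $\E e^{c(\sigma_i-c/2)}\le1$, the integrand has expectation at most $c^{-1}\ln|\mathcal F_t|$. The left side therefore has expectation at most $8c^{-2}\Gamma_m$. Finally,
\[
\sigma_iv_i-c|v_i|=(\sigma_i-c)v_i^++(-\sigma_i-c)(-v_i)^+,
\]
and the second terms obey the same bound by symmetry.
\end{proof}

\begin{proposition}\label{p:disc}
We have
\[
\frac{H_n}{C\ln(en)}\le\Gamma_n\le\ln^3(en)\max_{s\le n}s\gamma_s\le H_n\ln^3(en).
\]
\end{proposition}

\begin{proof}
The last two inequalities follow from $\sum_{s\le n}1/s\le\ln(en)$ and $s\gamma_s\le H_n$. For the first, we use iterated partial coloring.

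Fix $\x\in\X^m$ with $m\le n$. For $y\in[-1,1]^m$ put $\rho_i=1-|y_i|$ and $\Psi(y)=\sum_i\sqrt{\rho_i}$. By the minimax theorem,
\[
\min_{|z|_\infty\le1/3}\big\|(\rho_i(\sigma_i-z_i))_i\big\|_\x=\max_{v\in K_\x}\sum_i\rho_i\big(\sigma_iv_i-|v_i|/3\big).
\]
By Eq.~\eqref{e:weights}, this is at most $\Lambda_{1/3}(n)$ for some $\sigma$. Halving the minimizing vector gives $a$ with $\rho_i/3\le|a_i|\le2\rho_i/3$ and $\|a\|_\x\le\Lambda_{1/3}(n)$. Both $y\pm a$ lie in the cube, and
\[
\tfrac12\big(\Psi(y+a)+\Psi(y-a)\big)\le\tfrac12\big(\sqrt{4/3}+\sqrt{2/3}\big)\Psi(y)\le0.99\,\Psi(y).
\]
Starting from $y=0$, we thus reach $\Psi(y)\le1$ in $C\ln(en)$ moves. Then $\sum_i\rho_i\le1$, so rounding $y$ to signs costs at most $\gamma_1\le\Gamma_n$. Proposition~\ref{p:offset} completes the proof.
\end{proof}

Proposition~\ref{p:lower} and $\gamma_1\le1$ give $\max_{s\le n}s\gamma_s\le1+16nb_n(\G)$. With Proposition~\ref{p:disc}, this answers the first problem.

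\begin{theorem}\label{t:lower}
For every class $\G$ and every $n$, we have $1+n\,b_n(\G)\ge H_n/(C\ln^4(en))$.
\end{theorem}

\section{Remove Avoidable Amplification}
Throughout this section, $B$ is any number such that
\begin{equation}\label{e:B}
\Lambda_c(n)\le Bc^{-3}\quad\text{for all }0<c\le1 .
\end{equation}
By Proposition~\ref{p:offset}, $B=16\Gamma_n$ is always allowed.

One phase takes a predictor $h$, a batch size $m\le n$ and a parameter $0<c\le1/4$. It uses $m$ fresh labeled examples $(X_i,L_i)$, with residuals $r_i=L_i-h(X_i)$, and the attributes $X'_1,\dots,X'_{m-1}$ of further fresh examples. To predict at $x$, set $X'_m=x$. The \emph{mismatch} of a modification $a\in\R^m$ of the predictions on the second batch is
\[
M(a)=\sup_{g\in\G}\Big|\sum_ia_i\,g(X'_i)-\frac34\sum_ir_i\,g(X_i)\Big| .
\]
With $\kappa=16B/(c^5m)$, compute
\begin{equation}\label{e:program}
\hat a=\arg\min\Big\{M(a)+\frac\kappa2|a|_2^2\ :\ 0\le h(X'_i)+a_i\le1\text{ for all }i\Big\},
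\end{equation}
and output $h^+(x)=h(x)+\hat a_m$. The objective is strictly convex, so $\hat a$ is unique.

The constraints are the main obstacle, because a prediction near $0$ or $1$ can move in only one direction. However, every prediction can move toward its own unseen label. The factor $3/4$ leaves room to move each one a little more or a little less, and this freedom absorbs the difference between the batches.

\begin{proposition}\label{p:phase}
For fixed $h$, with expectations over both batches and a new individual $(X,L)$,
\[
\sup_{g\in\G}\Big|\E\,\varepsilon_g(h^+)-\tfrac14\varepsilon_g(h)\Big|\le\frac{5B}{c^5m},
\qquad
\E(h^+(X)-L)^2\le\E(h(X)-L)^2+4c^2 .
\]
\end{proposition}

\begin{proof}
Let $(X'_m,L'_m)=(X,L)$. Let $r'_i=L'_i-h(X'_i)$ be the residuals of the second batch, which appear only in the analysis. Every vector $a_i=t_ir'_i$ with $|t_i-3/4|\le c$ is feasible in Eq.~\eqref{e:program}, because $t_i\in[0,1]$. Let $a^*$ minimize $M$ among these vectors, and put $M^*=M(a^*)$.

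We first bound $M^*$. Let $(v,v')$ range over the body $K_\x$ of all $2m$ points, and write $u_i=r_iv_i$ and $u'_i=r'_iv'_i$. Let $\psi(u)=3u/4+c|u|/2$. The minimax theorem gives
\[
M^*=\max_{(v,v')}\sum_i\Big[\tfrac34(u_i-u'_i)-c|u'_i|\Big]
=\max_{(v,v')}\sum_i\Big[\psi(u_i)-\psi(u'_i)-\tfrac c2\big(|u_i|+|u'_i|\big)\Big].
\]
Swapping the $i$th examples of the two batches preserves their joint law. Under the expectation, we may therefore multiply $\psi(u_i)-\psi(u'_i)$ by $\sigma_i$. Splitting the maximum in two gives
\[
\E M^*\le2\,\E\max_v\sum_i\Big[\sigma_i\psi(u_i)-\tfrac c2|u_i|\Big].
\]
The contraction principle \cite{meir} states that $\E\sup_v[A(v)+\sum_i\sigma_i\psi(u_i(v))]\le\E\sup_v[A(v)+\sum_i\sigma_iu_i(v)]$ for any function $A$ and any $1$-Lipschitz $\psi$. We apply it, absorb the sign of $r_i$ into $\sigma_i$, and use Eq.~\eqref{e:weights} with $\rho_i=|r_i|$. This yields
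\begin{equation}\label{e:witness}
\E M^*\le2\Lambda_{c/2}(m)\le16Bc^{-3}=\kappa c^2m .
\end{equation}

Next we compare $\hat a$ with $a^*$. Since $M$ is convex and $\hat a$ is optimal on the segment from $\hat a$ to $a^*$,
\begin{equation}\label{e:opt}
M(\hat a)+\kappa|\hat a|_2^2\le M^*+\kappa\langle\hat a,a^*\rangle .
\end{equation}
We have $\langle\hat a,a^*\rangle-|\hat a|_2^2\le|a^*|_2^2/4\le m/4$. Hence $\E M(\hat a)\le16Bc^{-3}+4Bc^{-5}\le5Bc^{-5}$.

By uniqueness, permuting the second batch permutes $\hat a$. The triples $(X'_i,L'_i,\hat a_i)$ are thus identically distributed, and
\[
m\,\E\,\varepsilon_g(h^+)=\E\sum_i(\hat a_i-r'_i)g(X'_i)
=\frac m4\varepsilon_g(h)+\E\Big[\sum_i\hat a_ig(X'_i)-\frac34\sum_ir_ig(X_i)\Big].
\]
Here we used $\E r_ig(X_i)=\E r'_ig(X'_i)=-\varepsilon_g(h)$. The last bracket is at most $M(\hat a)$ in absolute value, which proves the first claim.

For the second claim, note that
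\[
\langle\hat a,a^*\rangle\le\tfrac34\langle\hat a,r'\rangle+c|\hat a|_1\le\tfrac34\langle\hat a,r'\rangle+\tfrac12|\hat a|_2^2+\tfrac12c^2m .
\]
With Eq.~\eqref{e:opt}, this gives $\frac12|\hat a|_2^2-\frac34\langle\hat a,r'\rangle\le\frac12c^2m+M^*/\kappa$. Therefore
\[
|r'-\hat a|_2^2-|r'|_2^2\le\tfrac43|\hat a|_2^2-2\langle\hat a,r'\rangle\le\tfrac43c^2m+\tfrac83M^*/\kappa .
\]
By Eq.~\eqref{e:witness}, the right side has expectation at most $4c^2m$. Dividing by $m$ completes the proof.
\end{proof}

Each phase divides the existing bias by four, so the early phases can use small batches. Algorithm~\ref{a:main} lets the batch size double.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{a dataset $\D$ of size $n$, a predictor $f$ independent of $\D$, and $\eta\in(0,1]$}
Set $h_0=f$ and $R=\max\{0,\lfloor\log_2n\rfloor-2\}$.\;
For $j=1,\dots,R$, obtain $h_j=h_{j-1}^+$ from Eq.~\eqref{e:program} on unused examples, with $m_j=2^j$ and $c_j^2=(\eta/20)(4/5)^{R-j}$.\;
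Return $h_\D=h_R$.\;
\caption{Multi-phase relabeling framework.}\label{a:main}
\end{algorithm}

\begin{theorem}\label{t:upper}
If $B$ satisfies Eq.~\eqref{e:B}, then for every population the output of Algorithm~\ref{a:main} satisfies
\[
\sup_{g\in\G}\big|\E\,\varepsilon_g(h_\D)\big|\le C\eta^{-5/2}\,\frac Bn,
\qquad
\E(h_\D(X)-L)^2\le\E(f(X)-L)^2+\eta .
\]
\end{theorem}

\begin{proof}
We have $c_j\le1/4$, and when $R\ge1$ the phases use fewer than $2^{R+2}\le n$ examples. Apply Proposition~\ref{p:phase} conditionally on the earlier phases. The expected squared error grows in total by at most $4\sum_jc_j^2\le\eta$.

Let $\beta_j=\sup_g|\E\,\varepsilon_g(h_j)|$. Then $\beta_0\le\gamma_1=2\Lambda_{1/2}(1)\le16B$. Averaging over the earlier phases before taking absolute values, we get
\[
2^j\beta_j\le\tfrac12\cdot2^{j-1}\beta_{j-1}+5Bc_j^{-5}.
\]
Consequently,
\[
2^R\beta_R\le16B+5B(20/\eta)^{5/2}\sum_{i\ge0}\Big(\tfrac12(5/4)^{5/2}\Big)^i .
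\]
The ratio of the series is less than $0.88$, and $2^R>n/8$.
\end{proof}

Taking $B=16\Gamma_n$ and using Section~3, we obtain the characterization.

\begin{corollary}\label{c:main}
For every class $\G$ and every $n\ge2$,
\[
\frac1{16}\max_{2\le s\le n}s\gamma_s\le n\,b_n(\G)\le C\sum_{s=1}^n\gamma_s\ln^2\frac{en}s ,
\]
and
\[
\frac{H_n}{C\ln^4(en)}-1\le n\,b_n(\G)\le CH_n\ln^3(en).
\]
\end{corollary}

The learner is deterministic. For finite $\G$, Eq.~\eqref{e:program} is a convex quadratic program with $O(|\G|+m)$ constraints. If the values of each $h_j$ on the later batches are stored, training solves $O(n\log n)$ such programs and a prediction solves $O(\log n)$.

\section{Evaluation on Concrete Classes}
We now derive the rates in Table~\ref{t:rates}. All the upper bounds come from Theorem~\ref{t:upper}, so they hold together with its accuracy guarantee for any fixed $\eta$.

\subsection{Classes of Bounded VC Dimension}
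\begin{theorem}\label{t:vc}
Let $d\ge2$ and $n\ge2^d$. Every class of groups of VC dimension $d$ satisfies $b_n(\G)\le C_d\,n^{-1/2-1/(2d)}$, and some such class satisfies $b_n(\G)\ge n^{-1/2-1/(2d)}/C_d$.
\end{theorem}

\begin{proof}
Matou\v sek \cite{matousek} proved that a set system with shatter function $O(m^d)$, $d>1$, has discrepancy $O(s^{1/2-1/(2d)})$ on any $s$ points. With Sauer's lemma, this gives $\gamma_s\le C_ds^{-\theta}$, where $\theta=1/2+1/(2d)<1$. Hence
\[
\Gamma_n\le C_d\,n^{1-\theta}\int_0^1t^{-\theta}\ln^2(e/t)\,dt\le C_d\,n^{1-\theta},
\]
which proves the upper bound.

For the lower bound, take the halfspaces $\{x\in\R^d:\langle u,x\rangle\le t\}$ with $u_d>0$, which have VC dimension $d$. We need a weighted form of Alexander's discrepancy bound \cite{alexander}, and derive it by the standard Fourier method. Let $\x$ be the grid $\{1,\dots,q\}^d$ with $q=\lfloor n^{1/d}\rfloor$, and let $s=q^d$. For weights $w$ on the grid, put $\hat w(\xi)=\sum_xw_xe^{-2\pi i\langle\xi,x\rangle}$. For a unit vector $u$ with $u_d>0$, let
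\[
S_u(t)=\sum_xw_x\mathbf 1[t<\langle u,x\rangle\le t+\ell],\qquad \ell=\frac1{2\sqrt d}.
\]
This function is bounded by $2\|w\|_\x$ and is supported on an interval of length at most $C_dq$. For $0<r\le\sqrt d$, its Fourier transform satisfies
\[
|\hat S_u(r)|=|\hat w(ru)|\,\frac{\sin(\pi r\ell)}{\pi r}\ge\frac{2\ell}\pi|\hat w(ru)| .
\]
Parseval's identity, polar coordinates and Plancherel's theorem now give
\[
|w|_2^2=\int_{[0,1]^d}|\hat w|^2\le C_d\sup_u\int_0^{\sqrt d}|\hat w(ru)|^2dr\le C_d\sup_u\int S_u^2\le C_d\,q\,\|w\|_\x^2 .
\]
Since $|w|_2\ge|w|_1/\sqrt s$, we have $s\gamma_s\ge q^{(d-1)/2}/C_d$. Proposition~\ref{p:lower} finishes the proof.
\end{proof}

Amplification $\tau$ thus needs order $\tau^{-2d/(d+1)}$ examples, fewer than the $\tau^{-2}$ needed to estimate the positive rate of a single group.

Particular classes can be much easier. Axis-parallel boxes in $\R^d$ have $H_n\le C_d\ln^{d-1/2}(en)$ \cite{nikolov}, and $\gamma_2\ge1/2$ because two points can be isolated. Corollary~\ref{c:main} gives
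\[
\frac1{16n}\le b_n(\G)\le\frac{C_d\ln^{d+5/2}(en)}n .
\]
Local methods fall far short of this, whatever metric or kernel they use.

\begin{proposition}\label{p:nn}
Let $h_\D(x)=\sum_i\omega_iL_i$, where $\omega$ is a probability vector depending only on $x,X_1,\dots,X_n$. Then $|\E\,\varepsilon_g(h_\D)|\ge n^{-1/d}/C_d$ for some box $g$ and some population.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $\{1,\dots,q\}^d$ with $q=\lceil(2n)^{1/d}\rceil$, and let $X'=X_i$ with probability $\omega_i$. With probability at least $1/2$, $X$ is absent from $\D$, so $X'\ne X$. In that event, one of at most $2dq$ boxes cut from the grid by an axis-parallel hyperplane contains $X$ but not $X'$. Some box $g$ therefore has $\Pr(g(X)=1,\,g(X')=0)\ge1/(4dq)$. When $L=g(X)$, this probability equals $-\E\,\varepsilon_g(h_\D)$.
\end{proof}

\subsection{Finitely Many Overlapping Groups}
For $k$ groups, Corollary~\ref{c:main} leaves a factor $\ln^2(en/k)$. We remove it by reducing $n$ points to about $k$. The tool is the Maurey--Pisier inequality \cite{pisier}. Let $\xi,\xi'$ be independent copies of a vector with i.i.d.\ centered Gaussian entries. For Lipschitz $T:\R^m\to\R^m$ with derivative $T'$, and convex $F:\R^m\to\R$,
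\begin{equation}\label{e:mp}
\E F\big(T(\xi)-\E T(\xi)\big)\le\E F\big(\tfrac\pi2T'(\xi)\xi'\big).
\end{equation}

\begin{theorem}\label{t:k}
Every class of $k$ tests satisfies $b_n(\G)\le C\sqrt k/n$. For $2\le k\le n$, some class of $k$ groups satisfies $b_n(\G)\ge\sqrt k/(Cn)$.
\end{theorem}

\begin{proof}
For $s>k$, linear dependence gives $\gamma_s=0$. For $s\le k$, Spencer's theorem \cite{spencer} gives $s\gamma_s\le C\sqrt{s\ln(2k/s)}\le C(ks)^{1/4}$. Summing as in Theorem~\ref{t:vc} and using Proposition~\ref{p:offset}, we obtain
\begin{equation}\label{e:rough}
\Lambda_c(m)\le Cc^{-2}(km)^{1/4}\quad\text{for all }m .
\end{equation}

Fix $\x\in\X^m$, and define the convex function $F_c(z)=\max_{v\in K_\x}(\langle z,v\rangle-c|v|_1)$. Let $\Pi$ be the orthogonal projection onto the span of $K_\x$, which has rank at most $k$. Let $\xi$ have independent $N(0,\pi/2)$ entries. Since $\E|\xi_i|=1$, Jensen's inequality gives $\E F_c(\sigma)\le\E F_c(\xi)$.

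Define $T(\xi)_i=\operatorname{sign}((\Pi\xi)_i)\,(|(\Pi\xi)_i|-c/2)^+$. For $v\in K_\x$,
\[
\langle\xi,v\rangle=\langle\Pi\xi,v\rangle\le\langle T(\xi),v\rangle+(c/2)|v|_1,
\]
so $F_c(\xi)\le F_{c/2}(T(\xi))$. The map $T$ is Lipschitz and odd, so $\E T(\xi)=0$. Almost surely $T'(\xi)=D_J\Pi$, where $D_J$ is the coordinate projection onto $J=\{i:|(\Pi\xi)_i|>c/2\}$. Moreover,
\[
\E|J|\le4c^{-2}\,\E|\Pi\xi|_2^2\le2\pi k/c^2 .
\]
Put $\zeta=\frac\pi2\xi'$, which is independent of $J$. By Eq.~\eqref{e:mp}, and then Jensen's inequality with $\Pi\zeta=\E[\zeta\mid\Pi\zeta]$,
\[
\E F_c(\sigma)\le\E F_{c/2}(D_J\Pi\zeta)\le\E F_{c/2}(D_J\zeta).
\]

Split $J$ into $J_p=\{i\in J:p-1<|\zeta_i|\le p\}$ for $p\ge1$, and write $\zeta_i=\sigma_i|\zeta_i|$. For $i\in J_p$,
\[
\zeta_iv_i-\frac c2|v_i|\le p\cdot\frac{|\zeta_i|}p\Big(\sigma_iv_i-\frac c{2p}|v_i|\Big).
\]
Coordinates outside $J$ contribute nothing positive. Condition on $J$ and on all $|\zeta_i|$, apply Eq.~\eqref{e:weights} to each $J_p$, and then use Eq.~\eqref{e:rough} and concavity:
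\[
\E F_{c/2}(D_J\zeta)\le\sum_{p\ge1}p\,\E\Lambda_{c/(2p)}(|J_p|)\le Cc^{-2}k^{1/4}\sum_{p\ge1}p^3\big(\E|J_p|\big)^{1/4}\le Cc^{-5/2}\sqrt k .
\]
The last step uses $\E|J_p|\le\E|J|\cdot\Pr(|\zeta_1|>p-1)$. Thus Eq.~\eqref{e:B} holds with $B=C\sqrt k$, and Theorem~\ref{t:upper} gives the upper bound.

For the lower bound, let $s\in(k/2,k]$ be a power of two. Let $A$ be an $s\times s$ Hadamard matrix whose first row is all ones. On $s$ points, take the groups $g_j=(1+A_j)/2$ given by its rows, together with any $k-s$ others. Since $A_j=2g_j-g_1$,
\[
3\|w\|_\x\ge|Aw|_\infty\ge|Aw|_2/\sqrt s=|w|_2\ge|w|_1/\sqrt s .
\]
Hence $s\gamma_s\ge\sqrt s/3$, and Proposition~\ref{p:lower} applies.
\end{proof}

\section{Conclusions}
In this paper, we determined how much bias a learner must add to its data. Our results show that: (1) for every class of tests, the minimax amplification is its hereditary discrepancy divided by $n$, up to logarithmic factors and an additive $1/n$; and (2) the exact worst-case orders are $n^{-1/2-1/(2d)}$ for VC dimension $d\ge2$ and $\sqrt k/n$ for $k\le n$ groups. Repeated modification of predicted labels attains these rates. In the feedback model of \cite[Theorem~1]{taori} with binary labels, our bounds at the initial sample size therefore persist for all time, after division by the fraction of new data that is labeled by humans.

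The guarantees are averages over the training data, as any guarantee below $n^{-1/2}$ must be. The learner is also told $\G$, so our results do not decide the conjecture of \cite{nakkiran} about standard interpolating models. Removing the logarithmic gap for arbitrary classes and treating general statistics of multi-class labels remain open.

\begin{thebibliography}{99}\small
\bibitem{alexander} R. Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10, 1990.
\bibitem{alon} N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{angelopoulos} A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
\bibitem{ajt} A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.
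\bibitem{athey} S. Athey, G. W. Imbens, and S. Wager. Approximate residual balancing. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem{gibbs} I. Gibbs, J. J. Cherian, and E. J. Cand\`es. Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B}, 87, 2025.
\bibitem{hkrr} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{hu} L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. In \emph{ALT}, 2022.
\bibitem{kim} M. P. Kim, A. Ghorbani, and J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. In \emph{AIES}, 2019.
\bibitem{liang} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
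\bibitem{matousek} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem{meir} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4, 2003.
\bibitem{nakkiran} P. Nakkiran and Y. Bansal. Distributional generalization: A new kind of generalization. arXiv:2009.08092, 2020.
\bibitem{nikolov} A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika}, 63, 2017.
\bibitem{noarov} G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206, 1986.
\bibitem{spencer} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.
\bibitem{taori} R. Taori and T. B. Hashimoto. Data feedback loops: Model-driven amplification of dataset biases. arXiv:2209.03942, 2022.
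\bibitem{zhang} L. Zhang, Y. Wu, and X. Wu. Achieving non-discrimination in prediction. In \emph{IJCAI}, 2018.
\bibitem{zhao} J. Zhao, T. Wang, M. Yatskar, V. Ordonez, and K.-W. Chang. Men also like shopping: Reducing gender bias amplification using corpus-level constraints. In \emph{EMNLP}, 2017.
\bibitem{zubizarreta} J. R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.}, 110, 2015.
\end{thebibliography}

\end{document}
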